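# Shortest Paths with Recourse: Complexity Proofs Directly from Satisfiability

Claude

*Autonomous unpublished manuscript*

Polychronopoulos and Tsitsiklis proved that the stochastic shortest path problem with recourse is NP-complete when the realizations of the network are listed, and that it is #P-hard and in PSPACE when the arc costs are independent. We give short proofs of both theorems, for directed and undirected networks with positive integer costs written in binary. The only result assumed is the Cook–Levin theorem, in its decision and counting forms. For #P-hardness, network reliability is replaced by an explicit formula for the optimal cost on a single cycle.

## 1. INTRODUCTION

A shortest path is easy to find when all arc costs are known. Suppose instead that the costs are random, and that a vehicle sees the cost of an arc only when it is in a position to use that arc. The vehicle must then choose a policy, and it may pay to explore a route and later abandon it. The central negative results for this problem are Theorems 3 and 4 of Polychronopoulos and Tsitsiklis [13]: it is NP-complete when the realizations are listed, and it is #P-hard and in PSPACE when the costs are independent.

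The existing arguments fall into three groups.

(a) For independent costs, #P-hardness is obtained in [13], as by Papadimitriou and Yannakakis [12], from two-terminal reliability. That last step is short because the difficulty lies in Valiant's theorem that reliability is #P-hard [16]. The usual short derivation of Valiant's theorem (see, e.g., [1]) invokes the hardness of counting independent sets in bipartite graphs, which Provan and Ball [15] proved by further counting reductions and interpolation. Fried et al. [5] prove the stronger result of PSPACE-hardness by a considerably longer construction. Van Ee and Sitters [4] prove NP-hardness on series-parallel graphs.

(b) For listed realizations, NP-hardness is obtained in [13] from the Hamiltonian path problem. Further hardness results for such models appear in [4, 14].

(c) Membership in NP is shown in [13] by checking that a family of walks is consistent with some policy. Membership in PSPACE is deduced separately from the theory of games against nature [11], with the details left to a thesis.

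Our objective is to remove these intermediate results. The main simplification concerns (a). We exhibit a cycle on which the optimal cost is a constant plus $\frac12E[\min(S,L)]$, where $S$ is a sum of independent arc costs and $L$ is a parameter. A second difference in $L$ gives $\Pr(S=L)$, and this probability counts the solutions of a Boolean formula. For (b), we reduce from satisfiability in one step. For (c), one recursion gives both upper bounds.

Several ingredients are borrowed. The encoding of clauses by decimal digits is the textbook reduction to subset sum [3, Section 34.5.5]. The hardness of computing the distribution of a sum of independent two-valued variables is known from [8]. Extracting a count from expectations of piecewise linear functions is a familiar device; see [6, 7] and, for a related result on scheduling policies, [9]. Luring the vehicle along a path with a possibly cheap exit is the idea of the baiting gadgets in [5]. Letting a walk choose a truth assignment is standard, and is also done in [5]. What we believe to be new is the cycle of Lemma 1 and its use in place of reliability.

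Section 2 fixes the model, and Section 3 derives the recursion. Section 4 proves the two theorems, and Section 5 comments on the scope of the method.

## 2. THE MODEL AND NOTATION

A directed or undirected graph with $n$ nodes is given, with an origin $s$ and a destination $t$. Its arc costs are random positive integers, drawn once from a known distribution. An undirected arc has the same cost in both directions. The vehicle starts at $s$ and stops on reaching $t$. At each node it sees the costs of the arcs by which it can leave, and it remembers everything it has seen.

Following [13], we distinguish two models. In the **R-SSPPR**, the input lists $R$ realizations of the cost vector, with their probabilities. In the **i-SSPPR**, the costs are independent, and the input lists the values and probabilities for each arc. All numbers are written in binary.

A *history* $h$ is a walk from $s$ together with the costs seen along it. We write $c(h)$ for the cost of the walk and $\Pr(h)$ for the probability of the event that the observed arcs have the recorded costs. Only histories with $\Pr(h)>0$ are considered. A *policy* assigns a next arc to each history that has not reached $t$. A trip that fails to reach $t$ has infinite cost. A randomized policy is a mixture of deterministic ones, so it offers no advantage.

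As usual, #P-hardness refers to polynomial-time Turing reductions. By a *formula* we mean a conjunction $\varphi$ of clauses $C_1,\dots,C_m$, each a set of at most three literals in the variables $x_1,\dots,x_N$. We use one outside result (see [2, Chapters 2 and 17]).

**Cook–Levin theorem.** *Deciding whether a formula $\varphi$ is satisfiable is NP-hard, and computing its number $\#\varphi$ of satisfying assignments is #P-hard.*

## 3. A DYNAMIC PROGRAMMING RECURSION FOR BOTH MODELS

We first observe that $n^2$ moves suffice. Take a policy of finite expected cost, and cut its trip at each first visit to a node. There are fewer than $n$ pieces. Nothing is learned in the interior of a piece, so the whole piece is determined when it begins. The vehicle can therefore simulate the policy and follow each piece with its loops erased. It reaches the same new nodes in the same order, so it always has the information needed to continue the simulation. The cost does not increase, and each piece now has fewer than $n$ arcs.

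For histories with at most $n^2$ moves, define

$$
U(h)=
\begin{cases}
\Pr(h)\,c(h), & \text{if } h \text{ ends at } t,\\[2pt]
\infty, & \text{if } h \text{ has } n^2 \text{ moves and does not end at } t,\\[2pt]
\displaystyle\min_a \sum_{h'} U(h'), & \text{otherwise.}
\end{cases}
\tag{1}
$$

Here $a$ ranges over the arcs leaving the current node, with $\min\emptyset=\infty$. The history $h'$ ranges over the extensions of $h$ by the arc $a$ and the observation made at its far end.

If we use the arc prescribed by a policy instead of minimizing, (1) adds up $\Pr(h)c(h)$ over the final histories of that policy. This gives its expected cost, or $\infty$ if it can fail to arrive within $n^2$ moves. The choices at different histories can be made separately, so we have the following.

**Theorem 1.** *In either model, the optimal expected cost is the sum of $U(h)$ over the histories with no moves.*

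## 4. COMPLEXITY RESULTS

For either model, the decision problem is as follows.

INSTANCE: A network as in Section 2, with positive integer costs and positive rational probabilities, and a positive rational number $B$.

QUESTION: Is the optimal expected cost at most $B$?

### 4.1. The R-SSPPR

**Theorem 2** ([13, Theorem 3]). *For directed networks, and also for undirected networks, the decision problem for the R-SSPPR is NP-complete.*

*Proof.* Evaluate (1), guessing each arc $a$ instead of minimizing, and accept if the total is at most $B$. The histories generated at any one depth correspond to disjoint nonempty sets of realizations, so there are at most $R$ of them. The extensions of a history are found by splitting its set according to the next observation. The depth is at most $n^2$, so the problem is in NP.

For hardness, take a formula $\varphi$. Let layer $0$ be $\{s\}$, and let layer $i$ be $\{x_i,\bar x_i\}$ for $1\le i\le N$. Join each node to both nodes of the next layer by arcs of cost $1$. Join each literal to $t$ by an arc, called its *exit*. In the directed case, orient the arcs as just described.

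There is one realization for each clause, of probability $1/m$. In realization $r$, the exit of a literal $\ell$ in layer $i$ costs

$$
N+1-i \ \text{ if } \ell\in C_r \ \text{ (a cheap exit)},
\qquad
N+2-i \ \text{ otherwise.}
$$

Let $B=N+1$. Every trip costs at least $B$, with equality exactly when it advances one layer per move and then takes a cheap exit.

If $\varphi$ is satisfiable, walk through the true literals of a satisfying assignment and take the first cheap exit. This costs $B$ in every realization.

Conversely, a policy of expected cost at most $B$ must cost exactly $B$ in every realization. We may assume that it takes the first cheap exit it sees, since this also gives total cost $B$. Until it exits, it then sees only unit arcs and expensive exits, whatever the realization. Hence its $m$ trips, with their last arcs removed, are all initial segments of the longest one. That walk contains a literal of every clause and at most one literal of each variable. So $\varphi$ is satisfiable. ■

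### 4.2. The i-SSPPR

Let $X_1,\dots,X_k$ be independent positive integer random variables. Let $M$ be an integer upper bound on their sum $S$, and put $D=4M$. For a positive integer $L$, let $G_L$ be the cycle

$$
t \;\overset{D}{\text{———}}\; s=v_0 \;\overset{X_1}{\text{———}}\; v_1 \;\overset{X_2}{\text{———}}\;\cdots\;\overset{X_k}{\text{———}}\; v_k \;\overset{Y}{\text{———}}\; t ,
$$

in which $t$ is drawn twice and the labels are costs. The cost $Y$ is independent of the $X_i$, and equals $1$ or $D+L$ with probability $\frac12$ each.

In the directed version, both arcs at $t$ point to $t$. The arc labelled $X_i$ is replaced by a forward arc $(v_{i-1},v_i)$ of cost $1$ and a backward arc $(v_i,v_{i-1})$ of cost $X_i$.

Let $F$ be the cost of walking straight from $s$ to $v_k$. Thus $F=S$ in the undirected version and $F=k$ in the directed one. In both versions, $F\le M$ and the walk back costs $S$.

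**Lemma 1.** *In both versions, the optimal expected cost in $G_L$ is*

$$
V(L)=E[F]+\tfrac12\bigl(1+D+E[\min(S,L)]\bigr). \tag{2}
$$

*Proof.* Consider the policy that walks to $v_k$, where it knows all the costs, and then takes the cheaper way to $t$. It pays $F+\min(Y,S+D)$. Fix $X_1,\dots,X_k$. The average of this cost over $Y$ is

$$
Q=F+\tfrac12\bigl(1+D+\min(S,L)\bigr)\le M+\tfrac12(1+5M)\le D.
$$

Now take any policy, keeping the $X_i$ fixed. It cannot see $Y$ before visiting $v_k$, so it visits $v_k$ for both values of $Y$ or for neither. In the first case, it pays at least $F$ to get there and at least $\min(Y,S+D)$ afterwards. In the second case, it can reach $t$ only by the arc $(s,t)$, so it pays at least $D\ge Q$. Either way, its average cost over $Y$ is at least $Q$. Hence the optimum is $E[Q]$. ■

**Theorem 3** ([13, Theorem 4]). *For directed networks, and also for undirected networks, the i-SSPPR is in PSPACE and is #P-hard. With costs written in binary, hardness holds even if the underlying undirected graph is a cycle and each cost is constant or takes two equally likely values.*

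*Proof.* Evaluate (1) depth first. The extensions of a history are generated one at a time, by running through the values of the newly observed arcs. Each of the at most $n^2+1$ levels stores a history, an arc, a partial sum and a current minimum. Let $q$ be the product of the denominators of the input probabilities. Every finite value stored is a multiple of $1/q$ and is at most $n^2$ times the largest arc cost. So polynomial space suffices.

For hardness, take a formula $\varphi$ and put $k=N+2m$. Regard its variables $x_i$ as independent fair bits, and add two more such bits $y_j,z_j$ for each clause. Let $X_1,\dots,X_k$ be the numbers

$$
1+\sum_{j:\ \text{the value of } x_i \text{ satisfies } C_j}10^j \quad (1\le i\le N),
\qquad
1+y_j10^j,\quad 1+2z_j10^j \quad (1\le j\le m).
$$

Each depends on its own bit, so they are independent. If $\tau_j\in\{0,1,2,3\}$ is the number of true literals in $C_j$, then

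$$
S=k+\sum_{j=1}^m(\tau_j+y_j+2z_j)\,10^j .
$$

The coefficients are at most $6$, so there are no carries, and we may take $M=k+10^{m+1}$.

Put $L=k+\sum_{j=1}^m4\cdot10^j$. Then $S=L$ exactly when $y_j+2z_j=4-\tau_j$ for every $j$. This equation has one solution $(y_j,z_j)$ if $\tau_j\ge1$, and none if $\tau_j=0$. Therefore $\Pr(S=L)=\#\varphi/2^k$.

For an integer $S$, the quantity $2\min(S,L)-\min(S,L-1)-\min(S,L+1)$ is $1$ if $S=L$ and $0$ otherwise. Since $F$ and $D$ do not depend on $L$, (2) gives

$$
\#\varphi=2^{k+1}\bigl(2V(L)-V(L-1)-V(L+1)\bigr). \tag{3}
$$

The three networks in (3) can be written down in polynomial time. For each of them, $2^{k+1}V$ is a positive integer at most $2^{k+1}D$. Binary search on $B$ finds it with polynomially many calls to the decision problem, and (3) then yields $\#\varphi$. ■

**Remarks:**

1. It is noted in [13] that two values per arc suffice for #P-hardness. Theorem 3 retains this refinement.

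2. Both of our reductions use only positive integer costs, as the formal problems in [13] require. The reductions printed there use zero costs. In the undirected Hamiltonian path reduction, these let the vehicle pass between any two original nodes for free through $s$. That proof can be repaired by giving the arcs at $s$ unit cost and raising $B$ by one.

## 5. EXTENSIONS AND CONCLUSIONS

The proofs are unchanged if a directed arc can be seen from both of its ends. In the layered network, all the additional arcs seen have constant cost. In the cycle, $Y$ still cannot be seen before $v_k$ or $t$ is reached.

The costs in our cycle have polynomially many digits, but may be exponentially large. The cycle therefore does not give #P-hardness for costs written in unary. That is not part of the theorem stated in [13], although the reliability approach can provide it. Nor do we reprove the PSPACE-hardness result of [5]. The efficient algorithms of [10] for disjoint paths do not conflict with Theorem 3, because there the same two cost values are shared by all arcs.

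Finally, the cycle shows how little is needed for #P-hardness. It has only two simple routes from $s$ to $t$, and the vehicle's optimal policy is known in advance: walk to the far end, then compare two numbers. Evaluating the expected outcome of that one comparison is already #P-hard.
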